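\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\def\R{\mathbb{R}}
\def\Om{\Omega}
\def\cO{\overline{\Omega}}
\def\cOs{\overline{\Omega^*}}
\def\eps{\varepsilon}
\def\cL{\mathcal{L}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lag}{Lag}

\begin{document}

\title{\bf Regularity and Numerical Analysis of the Parabolic Optimal Transport Problem with Discontinuous Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parabolic optimal transport equation produces an optimal map as the long-time limit of a flow. Its regularity theory assumes smooth densities, but computations of Brauer, Krawick and Santana indicate that the flow also works when the densities jump. We prove this in every dimension. For measurable densities bounded above and below on arbitrary bounded convex domains, every weak solution is $C^{1,\alpha}$ in space \emph{and time}, up to the boundary, at all positive times. Its gradient converges exponentially to the optimal map in a H\"older norm. The main tool is a Harnack inequality for the linearized flow whose constant involves no derivative of the data and no bound on the Hessian. As an application, we show that an explicit scheme preserves convexity and has an error bound that is uniform in time.
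\end{abstract}

\section{Introduction}

\subsection{The Parabolic Optimal Transport Problem}

Let $\Om,\Om^*\subset\R^n$ be bounded open convex sets carrying probability measures $\mu=f\,dx$ and $\nu=g\,dy$. Brenier \cite{Brenier} showed that the map which moves $\mu$ to $\nu$ at the least quadratic cost is the gradient of a convex function $u$. This function is a weak solution of
\begin{equation}\label{OT}\tag{O-T}
\det D^2u=\frac{f}{g(\nabla u)},\qquad \nabla u(\Om)=\Om^*.
\end{equation}
One can look for $u$ as the limit, as $t\to\infty$, of a function $v(t,x)$ that is convex in $x$ and solves
\begin{equation}\label{POT}\tag{Parabolic O-T}
\begin{cases}
v_t=\log\det D^2v+\log g(\nabla v)-\log f&\text{in }(0,\infty)\times\Om,\\
\nabla v(t,\Om)=\Om^*&\text{for }t>0,\\
v(0,\cdot)=u_0.
\end{cases}
\end{equation}
For smooth data on uniformly convex domains, Kitagawa \cite{Kitagawa} proved that this flow exists and converges. Abedin and Kitagawa \cite{AK} obtained an exponential rate from a Harnack inequality for special solutions of the linearized equation, with constants that depend on four derivatives of $v$. Smooth flows on manifolds are studied in \cite{KSW,BWW}, and Berman \cite{Berman} identified the flow as a limit of the Sinkhorn algorithm.

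Brauer, Krawick and Santana \cite{BKS} discretized \eqref{POT} for $n=1$. Their computations converged even for piecewise continuous $f$ and $g$, and they asked for a mathematical explanation. They also asked whether discrete convexity is preserved, whether the error stays bounded for all time, and how to proceed in higher dimensions.

For \eqref{OT}, the theory of discontinuous densities is due to Caffarelli \cite{Caf92}: if $f$ and $g$ are bounded above and below, then $u\in C^{1,\alpha}(\cO)$. Our aim is the corresponding theorem for the flow. The new difficulty is the time derivative. By \eqref{POT} it is a sum of three discontinuous terms, and we must show that this sum is H\"older continuous.

The closest earlier estimates are the Harnack inequality of Caffarelli and Guti\'errez \cite{CG}, its parabolic version by Huang \cite{Huang}, and boundary estimates such as \cite{TZ,CGLWZ}. In those works the convex potential does not depend on time, there is no target density, and the boundary results concern Dirichlet problems under structural assumptions. Here the Hessians at two nearby times need not be comparable, the linearized equation contains $\nabla\log g$, and the boundaries are only convex. To our knowledge, even the interior continuity of $v_t$ was unknown for measurable $f$ and $g$ when $n\ge2$.

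\subsection{Weak Formulation of the Problem}

We assume throughout that $f$ and $g$ are measurable and that, for some $N\ge n$ and $\Lambda\ge1$,
\begin{equation}\label{H}\tag{H}
w\le f\le\Lambda w\ \text{ in }\Om,\qquad w^*\le g\le\Lambda w^*\ \text{ in }\Om^*,
\end{equation}
where each of $w,w^*$ is a positive constant times the $(N-n)$-th power of a positive concave function. The main case is $N=n$, where \eqref{H} says that the densities are bounded above and below. Larger $N$ allows them to vanish at the boundary. Concavity gives $w(a+\theta(x-a))\ge\theta^{N-n}w(x)$, so
\begin{equation}\label{homothety}
\mu\big(a+\theta(E-a)\big)\ge\Lambda^{-1}\theta^N\mu(E)\qquad\text{for }a\in\cO,\ E\subset\cO,\ 0<\theta\le1,
\end{equation}
and likewise for $\nu$. The natural unit of time is
$$W:=\max\{(x-x')\cdot(y-y'):x,x'\in\cO,\ y,y'\in\cOs\}\le\diam\Om\,\diam\Om^*.$$

A \emph{potential} is a continuous convex function $\phi$ on $\cO$ with $\nabla\phi\in\cOs$ a.e. Its transform is $\phi^*(y)=\max_{x\in\cO}(x\cdot y-\phi(x))$, and $\phi(x)=\max_{y\in\cOs}(x\cdot y-\phi^*(y))$. Transforms and gradients are always taken in the space variable.

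\begin{definition}
A \emph{weak solution} of \eqref{POT} is a function $v\in C([0,\infty)\times\cO)$, Lipschitz on $[a,b]\times\cO$ whenever $0<a<b$, such that $v(0,\cdot)=u_0$, each $v(t,\cdot)$ is a potential, and
\begin{equation}\label{weak}
\nabla v(t,\cdot)_\#\big(e^{v_t(t,\cdot)}\mu\big)=\nu\qquad\text{for a.e. }t>0.
\end{equation}
It is a \emph{classical flow} if the domains are smooth, $f$ and $g$ are smooth and positive on their closures, $v$ is smooth on $(0,\infty)\times\cO$, and $\nabla v(t,\cdot):\cO\to\cOs$ is a diffeomorphism for every $t>0$.
\end{definition}

The problem is symmetric: \emph{$v^*$ is a weak solution with $\mu$ and $\nu$ exchanged}. Indeed, by \eqref{weak}, for a.e. $(t,x)$ the function $v$ is differentiable at $(t,x)$ and $v^*$ is differentiable at $(t,y)$, where $y=\nabla v(t,x)$. The nonnegative function $v+v^*-x\cdot y$ vanishes there, so
\begin{equation}\label{dual}
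\nabla v^*(t,y)=x,\qquad v^*_t(t,y)=-v_t(t,x).
\end{equation}
This turns \eqref{weak} into its dual form. If $v$ is classical, so is $v^*$.

\subsection{Structure of the Paper}

Section \ref{sec:harnack} proves the Harnack inequality (Theorem \ref{thm:harnack}). Section \ref{sec:weak} uses it to prove our main result, the $C^{1,\alpha}$ regularity and convergence of weak solutions (Theorem \ref{thm:main}). Section \ref{sec:scheme} turns the H\"older continuity of $v_t$ into an error bound for an explicit scheme (Theorem \ref{thm:scheme}). Section \ref{sec:examples} contains examples, including those of \cite{BKS}. The appendix proves the geometric estimates that we need at a fixed time.

\section{Harnack Inequality for the Linearized Equation}\label{sec:harnack}

In this section $v$ is a classical flow. Differentiating \eqref{POT} in $t$ shows that $z=v_t$ solves
\begin{equation}\label{LE}\tag{L-E}
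\begin{cases}
z_t=\operatorname{tr}\big((D^2v)^{-1}D^2z\big)+(\nabla\log g)(\nabla v)\cdot\nabla z&\text{for }x\in\Om,\\
\mathbf n^*(\nabla v)\cdot\nabla z=0&\text{for }x\in\partial\Om,
\end{cases}
\end{equation}
where $\mathbf n^*$ is the normal to $\partial\Om^*$. We work in cylinders that move with the flow.

\begin{definition}
Let $\Gamma(t,x,y)=v(t,x)+v^*(t,y)-x\cdot y$. Fix any $y_0\in\cOs$ and put $\gamma(t,x)=\Gamma(t,x,y_0)$. The \emph{sections} and \emph{cylinders} are
$$S_t(h)=\{x\in\cO:\gamma(t,x)\le h\},\qquad Q_{t_0}(h)=\{(t,x):|t-t_0|\le h,\ x\in S_t(h)\}.$$
\end{definition}

These sets may meet $\partial\Om$. Solutions in a cylinder are understood to be smooth and to satisfy the boundary condition where they do.

\begin{theorem}\label{thm:harnack}
Let $t_0>8h$ and suppose that $|v_t|\le L$ for $|t-t_0|\le8h$. Then every positive solution $z$ of \eqref{LE} in $Q_{t_0}(8h)$ satisfies
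$$\sup_{Q_{t_0-4h}(h)}z\le C\inf_{Q_{t_0+4h}(h)}z,$$
where $C$ depends only on $n,N,\Lambda$ and $L$.
\end{theorem}

Lemma \ref{lem:vt} will show that $L$ is itself bounded in terms of $n,N,\Lambda$ and $W/(t_0-8h)$. Taking $h=W$, we then get $\sup_\Om z(t,\cdot)\le C(n,N,\Lambda)\inf_\Om z(t+8W,\cdot)$ for every global positive solution and every $t\ge5W$.

In the rest of this section, $C,c,q$ are positive constants that depend only on $n,N,\Lambda,L$ and may change from line to line. Put
$$\langle\xi,\xi'\rangle_v=\xi\cdot(D^2v)^{-1}\xi',\qquad|\xi|_v^2=\langle\xi,\xi\rangle_v,\qquad\cL z=\frac1f\dv\big(f(D^2v)^{-1}\nabla z\big).$$
We have $fe^{v_t}(D^2v)^{-1}=g(\nabla v)\operatorname{cof}D^2v$, and the cofactor matrix is divergence free. Also $D^2v\,\mathbf n^*(\nabla v)$ is parallel to the normal $\mathbf n$ of $\partial\Om$, because $\nabla v$ maps $\partial\Om$ onto $\partial\Om^*$. Hence \eqref{LE} can be written as
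\begin{equation}\label{drift}
z_t=\cL z+\langle\nabla v_t,\nabla z\rangle_v,\qquad\langle\mathbf n,\nabla z\rangle_v=0\ \text{ on }\partial\Om.
\end{equation}
We first leave out the drift term. A \emph{subsolution} is a smooth function with $z_t\le\cL z$ that satisfies the boundary condition in \eqref{drift}. A \emph{supersolution} is defined with the opposite inequality.

\subsection{Calculation of the Energy Inequalities}

Fix a time with $|v_t|\le L$, drop it from the notation, and write $T=\nabla v$. The function $\Gamma$ is nonnegative, convex in $x$ and in $y$ separately, and zero exactly when $y=Tx$. It satisfies
\begin{equation}\label{fourpoint}
\Gamma(x,y')+\Gamma(x',y)-\Gamma(x,y)-\Gamma(x',y')=(x-x')\cdot(y-y').
\end{equation}
In particular
$$\delta(x,x'):=(x-x')\cdot(Tx-Tx')=\Gamma(x,Tx')+\Gamma(x',Tx),$$
so $\Gamma\le W$. For $K\subset\cO$ let $W(K)=\sup\{(x-x')\cdot(y-y'):x,x'\in K,\ y,y'\in T(K)\}$. Sections are convex, and \eqref{homothety} with $a=T^{-1}y_0$ gives
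\begin{equation}\label{doubling}
\mu(S(kh))\le\Lambda k^N\mu(S(h))\qquad\text{for }k\ge1.
\end{equation}
The next lemma is proved in the appendix.

\begin{lemma}\label{lem:geom}
There is $M=M(n,N,\Lambda,L)\ge2$ such that, with $\beta=1/M$, the following hold for $x,x'\in\cO$, $y\in\cOs$, $0\le s\le1$ and $h>0$:
\begin{enumerate}
\item[(i)] $\delta(x,x')\le M\,\Gamma(x,Tx')$;
\item[(ii)] $\Gamma(x,Tx+s(y-Tx))\le s^{1+\beta}\Gamma(x,y)$;
\item[(iii)] $W(S(h))\le8Mh$;
\item[(iv)] $|Tx-Tx'|\le8MW\rho^{-1-\beta}|x-x'|^\beta$, where $\rho$ is the inradius of $\Om$.
\end{enumerate}
\end{lemma}

We next prove Poincar\'e and Nash inequalities. The use of the Brascamp--Lieb inequality follows Delalande and M\'erigot \cite{DM}, and the covering argument is standard \cite{SC}. Poincar\'e inequalities on interior sections are due to Maldonado \cite{Mal}.

\begin{lemma}\label{lem:nash}
Let $K\subset\cO$ be a convex body and let $\phi$ be smooth. If $\Gamma(\cdot,y)\le h$ on $K$ for some $y$, and $\chi\ge0$ is bounded and log-concave on $K$, then
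\begin{equation}\label{poincare}
\inf_{a\in\R}\int_K(\phi-a)^2\chi\,d\mu\le e\Lambda h\int_K|\nabla\phi|_v^2\,\chi\,d\mu.
\end{equation}
For every such body $K$ and $0<\eps\le1$,
\begin{equation}\label{nash}
\int_K\phi^2d\mu\le C\eps W(K)\int_K|\nabla\phi|^2_v\,d\mu+\frac{C}{\eps^N\mu(K)}\Big(\int_K|\phi|\,d\mu\Big)^2,
\end{equation}
and here $C$ does not depend on $L$.
\end{lemma}

\begin{proof}
The Brascamp--Lieb inequality \cite{BL} states that $\inf_a\int(\phi-a)^2d\sigma\le\int\nabla\phi\cdot(D^2\Phi)^{-1}\nabla\phi\,d\sigma$ whenever $D^2\Phi>0$ and the density of $\sigma$ is $e^{-\Phi}$ times a log-concave function. Apply it with $\Phi=\Gamma(\cdot,y)/h$ and $d\sigma=e^{-\Phi}\chi w\mathbf 1_K\,dx$. Since $\sigma\le\chi\mu\le e\Lambda\sigma$ on $K$, we get \eqref{poincare}.

Now take a maximal $\eps$-separated set $\{a_i\}\subset K$ for the norm whose unit ball is $K-K$. The convex sets $B_i=K\cap(a_i+\eps(K-K))$ cover $K$, and no point lies in more than $3^n$ of them. Since $B_i\supset a_i+\eps(K-a_i)$, we have $\mu(B_i)\ge\Lambda^{-1}\eps^N\mu(K)$. On $B_i$ we have $\Gamma(x,Ta_i)\le\delta(x,a_i)\le\eps W(K)$. Thus
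$$\int_{B_i}\phi^2d\mu\le e\Lambda\eps W(K)\int_{B_i}|\nabla\phi|_v^2\,d\mu+\frac1{\mu(B_i)}\Big(\int_{B_i}\phi\,d\mu\Big)^2,$$
and summing over $i$ gives \eqref{nash}.
\end{proof}

Our cutoff functions will be functions of $\gamma$, and there is no pointwise bound on $|\nabla\gamma|_v$. The following lemma replaces such a bound. It plays the part that cutoff Sobolev inequalities play in the work of Barlow and Bass \cite{BB}.

\begin{lemma}\label{lem:cutoff}
For $S=S(h)$, smooth $\phi$ and $0<\eps\le1$,
\begin{equation}\label{cutoff}
\int_S\phi^2\Big(\frac{|\nabla\gamma|_v^2}{h^2}+\frac1h\Big)d\mu\le\eps\int_S|\nabla\phi|_v^2\,d\mu+\frac{C\eps^{-q}}{h\,\mu(S)}\Big(\int_S|\phi|\,d\mu\Big)^2.
\end{equation}
\end{lemma}

\begin{proof}
It is enough to show that, for $0<\theta\le\frac12$,
\begin{equation}\label{cutoff2}
\int_S\phi^2|\nabla\gamma|_v^2\,d\mu\le C\theta^{2\beta}h^2\int_S|\nabla\phi|_v^2\,d\mu+\frac{Ch}{\theta}\int_S\phi^2d\mu.
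\end{equation}
Indeed, we may then take $\theta=c\eps^{1/(2\beta)}$ and estimate $\int_S\phi^2$ by \eqref{nash} with parameter $c\eps\theta$, using Lemma \ref{lem:geom}(iii).

We prove \eqref{cutoff2} in the target domain, along rays from $y_0$. The measure $T_\#\mu$ is comparable to $w^*dy$, so we may use the latter. Fix a unit vector $\xi$ pointing into $\Om^*$ and put
$$y(s)=y_0+s\xi,\qquad x(s)=T^{-1}y(s),\qquad k(s)=\xi\cdot x'(s)=|\xi|_v^2>0.$$
Regard $\gamma$ and $\phi$ as functions of $s$. Since $\nabla\gamma=s\xi$ and $x'=(D^2v)^{-1}\xi$, we have
$$\gamma'=sk,\qquad|\nabla\gamma|_v^2=s\gamma',\qquad|\nabla\phi|_v^2\ge\frac{(\phi')^2}{k}=\frac{s(\phi')^2}{\gamma'}.$$
As $\gamma$ increases, the ray meets $T(S)$ in an interval $0\le s\le R$. In polar coordinates the radial measure is $\omega(s)\,ds/s$, where $\omega(s)=s^nw^*(y(s))$. So it suffices to prove
\begin{equation}\label{ray}
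\int_0^R\phi^2\gamma'\omega\,ds\le C\theta^{2\beta}h^2\int_0^R\frac{(\phi')^2}{\gamma'}\,\omega\,ds+\frac{Ch}\theta\int_0^R\phi^2\omega\,\frac{ds}s.
\end{equation}

Write $s_-=(1-\theta)s$, so that $y(s_-)=y(s)+\theta(y_0-y(s))$. For $s\le R$, parts (i) and (ii) of Lemma \ref{lem:geom} give
\begin{equation}\label{increment}
\gamma(s)-\gamma(s_-)\le s\int_{s_-}^sk=\frac{\delta(x(s),x(s_-))}\theta\le\frac M\theta\,\Gamma(x(s),y(s_-))\le M\theta^\beta h=:b.
\end{equation}
By the Cauchy--Schwarz inequality, $(\phi(s)-\phi(\sigma))^2\le b\int_{s_-}^s(\phi')^2/\gamma'$ for $\sigma\in[s_-,s]$. Averaging over $\sigma$,
$$\phi(s)^2\le2\int_{s_-}^s\Big(\frac{\phi(\sigma)^2}{\theta\sigma}+b\,\frac{\phi'(\sigma)^2}{\gamma'(\sigma)}\Big)d\sigma.$$
Multiply by $\gamma'(s)\omega(s)$ and integrate over $[0,R]$. Concavity gives $\omega(s)\le2^N\omega(\sigma)$ for $\sigma\in[s_-,s]$. For fixed $\sigma$, the integral of $\gamma'(s)$ over $\{s\le R:s_-\le\sigma\le s\}$ is at most $b$, by \eqref{increment}. Fubini's theorem now yields \eqref{ray}.
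\end{proof}

\subsection{Bounds on Subsolutions}

We now let time vary and follow the method of Moser \cite{Moser}. Since $|\gamma_t|\le2L$, we have $S_t(h)\subset S_{t'}(h+2L|t-t'|)$. Together with \eqref{doubling}, this shows that sections of height comparable to $h$, at times $O(h)$ apart, have comparable measure. Averages over cylinders are taken with respect to $d\mu\,dt$.

We use the following standard fact \cite[Lemma 6.1]{Giusti}. If $E\ge0$ is bounded on $[s_0,s_1]$, then
\begin{equation}\label{absorb}
E(s)\le\tfrac34E(s')+\frac B{(s'-s)^q}\ \text{ for all }s_0\le s<s'\le s_1\quad\Longrightarrow\quad E(s_0)\le\frac{C(q)B}{(s_1-s_0)^q}.
\end{equation}
For a positive function $z$ on $Q(h)=Q_{t_0}(h)$, put $V=\mu(S_{t_0}(h))$ and
$$I(p,s)=\sup_{|t-t_0|\le sh}\frac1V\int_{S_t(sh)}z^p\,d\mu,\qquad J(p,s)=\frac1{hV}\iint_{Q(sh)}z^p\,d\mu\,dt.$$

\begin{lemma}\label{lem:step}
Let $z$ be a positive subsolution in $Q(h)$ and $p\ge2$, or a positive supersolution and $0<p\le\frac12$. For $\frac12\le s<s'\le1$ and $d=s'-s$,
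\begin{equation}\label{step}
I(p,s)\le Cd^{-q}\,I(p/2,s')^2\qquad\text{and}\qquad I(p,s)\le Cd^{-q}J(p,s').
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi=z^{p/2}$ and $\eta=\zeta(\max\{\gamma,|t-t_0|\}/h)$, where $\zeta$ equals $1$ on $[0,s]$, equals $0$ on $[s',\infty)$, and is linear in between. Multiplying by $pz^{p-1}\eta^2$ and integrating by parts gives, for a subsolution,
$$\frac d{dt}\int\psi^2\eta^2d\mu+\frac{4(p-1)}p\int\eta^2|\nabla\psi|_v^2\,d\mu\le\int\big(2\psi^2\eta\eta_t-4\psi\eta\langle\nabla\psi,\nabla\eta\rangle_v\big)d\mu.$$
For a supersolution the inequality is reversed, and $4(p-1)/p\le-4$. In either case, with the appropriate sign,
$$\pm\frac d{dt}\int\psi^2\eta^2d\mu+\int\eta^2|\nabla\psi|_v^2\,d\mu\le\frac C{d^2}\int_{S_t(s'h)}\psi^2\Big(\frac{|\nabla\gamma|_v^2}{h^2}+\frac1h\Big)d\mu.$$
The cutoff vanishes at both ends of the time interval, so we can integrate from either end. Apply \eqref{cutoff} on $S_t(s'h)$ with $\eps=cd^2$. The quantity $E(s)=VI(p,s)+\iint_{Q(sh)}|\nabla\psi|_v^2\,d\mu\,dt$ then satisfies
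$$E(s)\le\frac12E(s')+\frac{Cd^{-q}}{hV}\int_{|t-t_0|\le s'h}\Big(\int_{S_t(s'h)}\psi\,d\mu\Big)^2dt.$$
The last integral increases with $s'$, so \eqref{absorb} removes the term $\frac12E(s')$. Bounding the inner integral by its supremum in $t$ gives the first inequality in \eqref{step}. Bounding it by the Cauchy--Schwarz inequality gives the second.
\end{proof}

We iterate the first inequality in \eqref{step} along the radii $s+2^{-j}d$. Since $\prod_{j\ge1}(C2^{jq}d^{-q})^{2^{-j}}\le C'd^{-q}$, we get
\begin{equation}\label{chain}
I(2^jp,s)^{2^{-j}}\le Cd^{-q}I(p,s'),
\end{equation}
provided that the exponents $2p,\dots,2^jp$ are allowed in Lemma \ref{lem:step}. The constants do not depend on $p$ or $j$. For a subsolution we may take $p=1$ and let $j\to\infty$, which gives
\begin{equation}\label{L1Linf}
\sup_{Q(sh)}z\le Cd^{-q}I(1,s').
\end{equation}

\begin{lemma}\label{lem:sub}
If $z$ is a positive subsolution in $Q(h)$ and $0<p<2$, then $\sup_{Q(h/2)}z^p\le C_p\avg_{Q(h)}z^p$.
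\end{lemma}

\begin{proof}
Combine \eqref{L1Linf}, the inequality $I(1,\cdot)^2\le CI(2,\cdot)$, and the second part of \eqref{step}. With Young's inequality this gives
$$\sup_{Q(sh)}z^2\le Cd^{-q}J(2,s')\le Cd^{-q}J(p,1)\sup_{Q(s'h)}z^{2-p}\le\frac12\sup_{Q(s'h)}z^2+C_p\big(d^{-q}J(p,1)\big)^{2/p}.$$
Now apply \eqref{absorb}.
\end{proof}

\subsection{Bounds on Supersolutions}

\begin{lemma}\label{lem:super}
If $z$ is a positive supersolution in $Q_{t_0}(4h)$, then
$$\avg_{Q_{t_0-2h}(h)}z^{1/2}\le C\inf_{Q_{t_0+2h}(h)}z^{1/2}.$$
\end{lemma}

\begin{proof}
\emph{Step 1: the logarithm.} Let $\ell=\log z$, so that $\ell_t\ge\cL\ell+|\nabla\ell|_v^2$. Let $\eta=(1-\gamma/(4h))_+$, and let $m(t)$ be the mean of $\ell(t,\cdot)$ with respect to $\eta^2d\mu$. Multiplying $z$ by a constant, we assume that $m(t_0)=0$. We have
\begin{align*}
m'\int\eta^2d\mu&=\int\ell_t\eta^2d\mu+2\int(\ell-m)\eta\eta_t\,d\mu\\
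&\ge\frac12\int\eta^2|\nabla\ell|_v^2\,d\mu-2\int|\nabla\eta|_v^2\,d\mu-\frac Lh\int|\ell-m|\,\eta\,d\mu.
\end{align*}
The weight $\eta^2$ is log-concave, so \eqref{poincare} bounds the first term below by $\frac ch\int(\ell-m)^2\eta^2d\mu$. By \eqref{cutoff} with $\phi=1$, we have $\int|\nabla\eta|_v^2\,d\mu\le CV/h$. We absorb the last term by Young's inequality. Since $\eta\ge\frac12$ on $S_t(2h)$, this leaves
$$m'+\frac{C_1}h\ge\frac c{hV}\int_{S_t(2h)}(\ell-m)^2d\mu.$$
Add $C_1(t-t_0)/h$ to both $m$ and $\ell$, and call the results $\tilde m$ and $\tilde\ell$. Then $\tilde m$ is nondecreasing and vanishes at $t_0$. For $t<t_0$ and $k>0$ it follows that
$$\mu\{x\in S_t(2h):\tilde\ell>k\}\le ChV\frac{\tilde m'}{(k-\tilde m)^2}.$$
The time integral of the right side is at most $ChV/k$. For $t>t_0$ the same argument applies to $\{\tilde\ell<-k\}$. Since $|\tilde\ell-\ell|\le4C_1$, we conclude that for all $k>0$
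\begin{equation}\label{weakL1}
\avg_{Q_{t_0-2h}(2h)}\mathbf 1_{\{\ell>k\}}\le\frac Ck,\qquad\avg_{Q_{t_0+2h}(2h)}\mathbf 1_{\{\ell<-k\}}\le\frac Ck.
\end{equation}

\emph{Step 2: the later cylinder.} The function $\log(1+1/z)$ is a convex decreasing function of $z$, so it is a positive subsolution. By \eqref{weakL1} its square root has bounded average over $Q_{t_0+2h}(2h)$. Lemma \ref{lem:sub} then gives $z\ge c$ on $Q_{t_0+2h}(h)$.

\emph{Step 3: the earlier cylinder.} This is the argument of Bombieri and Giusti \cite{BG}. Define $I$ and $J$ relative to $Q_{t_0-2h}(2h)$. For $p\in\{\frac14,\frac18,\dots\}$, inequalities \eqref{chain} and \eqref{step} give
$$J(\tfrac12,s)^{2p}\le Cd^{-q}J(p,s').$$
Put $E(s)=2\log^+J(\frac12,s)$ and $k=E(s')$, and suppose that $k\ge9$. Choose such a $p$ with $\frac12\log k\le pk\le\log k$. We split the integral at $\ell=k/2$ and use H\"older's inequality and \eqref{weakL1}:
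$$J(p,s')\le Ce^{pk/2}+e^{pk}(C/k)^{1-2p}\le Ce^{pk/2}+Ce^{pk}k^{-1/2}\le Ce^{pk/2}.$$
Hence $E(s)\le\frac k2+\frac{2k}{\log k}\log(Cd^{-q})$. This is at most $\frac34k$ if $k\ge(Cd^{-q})^8$. For smaller $k$ we use $E(s)\le k$. In all cases $E(s)\le\frac34E(s')+Cd^{-8q}$, and \eqref{absorb} gives $E(\frac12)\le C$. Together with Step 2 this proves the lemma.
\end{proof}

\subsection{Addressing the Drift Term}

We have no pointwise bound on the drift in \eqref{drift}. We can remove it nevertheless, because $v_t$ solves the same equation as $z$.

\begin{proof}[Proof of Theorem \ref{thm:harnack}]
Write $\theta=v_t$, $X=\nabla\log z$ and $Y=\nabla\theta$. By \eqref{drift},
$$(\partial_t-\cL)\log z=|X|_v^2+\langle X,Y\rangle_v,\qquad(\partial_t-\cL)\theta=|Y|_v^2.$$
Any function of the form $Z=z^Ae^{\varphi(\theta)}$ satisfies the boundary condition, and
$$\frac{\cL Z-Z_t}Z=A(A-1)|X|_v^2+A(2\varphi'-1)\langle X,Y\rangle_v+\big((\varphi')^2-\varphi'+\varphi''\big)|Y|_v^2.$$
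For $A=1$ and $\varphi=\theta/2$ the right side is $-\frac14|Y|^2_v$, so $ze^{\theta/2}$ is a supersolution. For $A=1+L^2$ and $\varphi=\theta/2+\theta^2/4$ the right side is
$$A(A-1)|X|_v^2+A\theta\langle X,Y\rangle_v+\tfrac14(1+\theta^2)|Y|_v^2.$$
This form is nonnegative because $\theta^2\le A-1$, so $z^Ae^{\theta/2+\theta^2/4}$ is a subsolution. Apply Lemma \ref{lem:sub} to the subsolution with $p=1/(2A)$, and Lemma \ref{lem:super} to the supersolution with $2h$ in place of $h$. Since $|\theta|\le L$,
$$\sup_{Q_{t_0-4h}(h)}z^{1/2}\le C\avg_{Q_{t_0-4h}(2h)}z^{1/2}\le C\inf_{Q_{t_0+4h}(2h)}z^{1/2}.$$
This proves the theorem.
\end{proof}

\begin{corollary}\label{cor:holder}
Let $t_0>\tau$, and suppose that $|v_t|\le L$ and $z$ solves \eqref{LE} on $P=[t_0-\tau,t_0+\tau]\times\cO$. There is $\alpha=\alpha(n,N,\Lambda,L)\in(0,1)$ such that, for $(t,x)\in P$ and $x_0\in\cO$,
$$|z(t,x)-z(t_0,x_0)|\le C\Big(\frac{|t-t_0|+|x-x_0|\diam\Om^*}\tau\Big)^\alpha\osc_Pz.$$
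\end{corollary}

\begin{proof}
Take $y_0=\nabla v(t_0,x_0)$. For $12h\le\tau$, apply Theorem \ref{thm:harnack} in $Q_{t_0-4h}(8h)\subset Q_{t_0}(12h)$ to $z-\inf z+\eps$ and $\sup z-z+\eps$, where the extrema are over the larger cylinder. Adding the results and letting $\eps\to0$ gives
$$\osc_{Q_{t_0}(h)}z\le(1-C^{-1})\osc_{Q_{t_0}(12h)}z.$$
Hence $\osc_{Q_{t_0}(h)}z\le C(h/\tau)^\alpha\osc_Pz$ for $h\le\tau$. Finally, $(t,x)\in Q_{t_0}(h)$ for $h=(2L+1)|t-t_0|+|x-x_0|\diam\Om^*$, and the claim is trivial if this $h$ exceeds $\tau$.
\end{proof}

\section{Regularity and Asymptotics of Weak Solutions}\label{sec:weak}

We now drop all smoothness assumptions and state our main result. Put $\lambda=1/(e\Lambda W)$.

\begin{theorem}\label{thm:main}
Let $\Om,\Om^*\subset\R^n$ be bounded open convex sets and let $f,g$ satisfy \eqref{H}. For every potential $u_0$, problem \eqref{POT} has exactly one weak solution $v$, and it has the following properties.
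\begin{enumerate}
\item[(a)] $|v_t(t,x)|\le N\log(1+W/t)+C(n,N,\Lambda)$ for all $t>0$.
\item[(b)] For every $\tau>0$ there is $\alpha=\alpha(n,N,\Lambda,W/\tau)>0$ such that
$$\|v_t\|_{C^\alpha([\tau,\infty)\times\cO)}+\|\nabla v\|_{C^\alpha([\tau,\infty)\times\cO)}\le C(N,\Lambda,\Om,\Om^*,\tau).$$
For every $t>0$ the map $\nabla v(t,\cdot):\cO\to\cOs$ is a bi-H\"older homeomorphism satisfying \eqref{weak}.
\item[(c)] There are a potential $u$ with $\nabla u_\#\mu=\nu$, an exponent $\alpha=\alpha(n,N,\Lambda)>0$ and a constant $C=C(N,\Lambda,\Om,\Om^*)$ such that, for $t\ge2W$,
$$\|v_t(t,\cdot)\|_{C^\alpha(\cO)}+\|v(t,\cdot)-u\|_{C^\alpha(\cO)}\le Ce^{-\lambda t},\qquad\|\nabla v(t,\cdot)-\nabla u\|_{C^\alpha(\cO)}\le Ce^{-\alpha\lambda t}.$$
\end{enumerate}
\end{theorem}

None of the constants depends on $u_0$, and $u_0$ need not satisfy the boundary condition. For instance, one may start from $u_0(x)=x\cdot y_0$ with any $y_0\in\Om^*$.

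\subsection{Bounds on the Time Derivative}

\begin{lemma}\label{lem:vt}
A classical flow satisfies (a). It also satisfies $|v_t|\le C(n,N,\Lambda)e^{-\lambda t}$ for $t\ge W$.
\end{lemma}

\begin{proof}
Let $h=\min\{t_0/2,W\}$ and $V=(h/W)^N$. Inequality \eqref{nash}, with $K=\cO$ and parameter $c\eps h/W$, reads
$$\frac1h\int_\Om\phi^2d\mu\le\eps\int_\Om|\nabla\phi|_v^2\,d\mu+\frac{C\eps^{-N}}{hV}\Big(\int_\Om|\phi|\,d\mu\Big)^2.$$
This is \eqref{cutoff} with $\gamma$ replaced by $0$, $S$ by $\cO$, and $\mu(S)$ by $V$. With these replacements, the proofs of the first part of \eqref{step} and of \eqref{L1Linf} are unchanged, and they no longer involve $L$. So every global positive subsolution satisfies
\begin{equation}\label{global}
\sup_\Om z(t_0,\cdot)\le C(n,N,\Lambda)\Big(\frac Wh\Big)^N\sup_{|t-t_0|\le h}\int_\Om z\,d\mu.
\end{equation}
By \eqref{drift}, the function $r=e^{v_t}$ solves $r_t=\cL r$ with the boundary condition, and $\int r\,d\mu=1$. Taking $z=r$ gives the upper bound in (a). The same bound for $v^*$ gives the lower bound, by \eqref{dual}.

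Next, \eqref{poincare} with $K=\cO$ and $h=W$ gives
$$\frac d{dt}\int(r-1)^2d\mu=-2\int|\nabla r|_v^2\,d\mu\le-2\lambda\int(r-1)^2d\mu.$$
With (a) at time $W$, this shows that $\|r-1\|_{L^2(\mu)}\le Ce^{-\lambda t}$ for $t\ge W$. Apply \eqref{global} to the subsolution $((r-1)^2+\eps^2)^{1/2}$ and let $\eps\to0$. We obtain $|r-1|\le Ce^{-\lambda t}$ for $t\ge2W$. The second claim follows, since (a) bounds $r$ above and below for $t\ge W$.
\end{proof}

\subsection{Construction of a Regular Solution}\label{sec:construct}

We use two results for smooth positive densities on smooth uniformly convex domains. Both are classical when $n=1$. First, the solution of \eqref{OT} is smooth up to the boundary and has positive definite Hessian \cite{Caf96,Urbas}. Second, suppose that $u_0$ is smooth, $D^2u_0>0$ on $\cO$, and $\nabla u_0(\Om)=\Om^*$. Then there is a classical flow starting at $u_0$, and $\max|v_t|$ is largest at $t=0$; see \cite{Kitagawa} and \cite[Sections 1 and 2]{AK}.

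Exhaust $\Om$ and $\Om^*$ by smooth uniformly convex domains $\Om_k\Subset\Om$ and $\Om_k^*\Subset\Om^*$. The weights $w,w^*$ are continuous and positive in the interior. By mollifying and normalizing, we therefore obtain smooth positive probability densities $f_k,g_k$ on these domains that converge to $f,g$ in $L^1$ and satisfy \eqref{H} with constants $\Lambda_k\to\Lambda$.

Choose smooth positive probability densities $\rho_k$ on $\overline{\Om_k}$ that converge weakly to $(\nabla u_0^*)_\#\nu$, and let $u_{0,k}$ solve \eqref{OT} for the pair $\rho_k,g_k$. The transforms $u_{0,k}^*$ are convex and uniformly Lipschitz. After adding constants we may assume that they agree with $u_0^*$ at one point. The gradient of any limit pushes $\nu$ to $(\nabla u_0^*)_\#\nu$, so the limit is $u_0^*$ by the uniqueness in Brenier's theorem. Hence $u_{0,k}\to u_0$ locally uniformly.

Let $v_k$ be the classical flow starting at $u_{0,k}$. It satisfies the following bounds, uniformly in $k$.
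\begin{itemize}
\item Lemma \ref{lem:vt} bounds $\partial_tv_k$ by a function of $t$ that is integrable at $0$.
\item Corollary \ref{cor:holder}, with $z=\partial_tv_k$, bounds the H\"older norm of $\partial_tv_k$ for $t\ge\tau$.
\item Lemma \ref{lem:geom}(iv), for $v_k$ and $v_k^*$, bounds the H\"older norms of $\nabla v_k(t,\cdot)$ and its inverse for $t\ge\tau$.
\item Interpolating between the first and third bounds gives $|\nabla v_k(t,x)-\nabla v_k(s,x)|\le C|t-s|^{\beta/(1+\beta)}$ for $s,t\ge\tau$.
\end{itemize}
A subsequence therefore converges locally uniformly on $[0,\infty)\times\Om$ and in $C^1_{\rm loc}((0,\infty)\times\Om)$. The limit $v$ inherits these bounds, so it extends to $\cO$. Passing to the limit in
$$\int\zeta(\nabla v_k)\,e^{\partial_tv_k}f_k\,dx=\int\zeta g_k\,dy,\qquad\zeta\in C(\R^n),$$
gives \eqref{weak} for every $t>0$. The map $\nabla v(t,\cdot)$ is bi-H\"older onto its image. This image is a compact subset of $\cOs$ of full measure, so it equals $\cOs$. Thus $v$ is a weak solution satisfying (a) and (b). Since $v_k^*\to v^*$, the transform $v^*$ satisfies the same estimates.

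For $t\ge2W$, Lemma \ref{lem:vt} and Corollary \ref{cor:holder} with $\tau=W$ give $\|v_t(t,\cdot)\|_{C^\alpha}\le Ce^{-\lambda t}$. Integrating in time produces $u$ and the first estimate in (c). Interpolation with the uniform $C^{1,\beta}$ bound gives the second, after decreasing $\alpha$. Letting $t\to\infty$ in \eqref{weak} shows that $\nabla u_\#\mu=\nu$.

We record one more fact. Suppose that
\begin{equation}\label{gooddata}
(\nabla u_0)_\#(r_0\mu)=\nu\quad\text{for some $r_0$ with }|\log r_0|\le L.
\end{equation}
Then we can choose $\rho_k$ with $|\log(\rho_k/f_k)|\le L+o(1)$, and so $|v_t|\le L$ for all $t>0$.

\subsection{Comparison with the Regular Solution}

The next lemma gives uniqueness, and it will also give the error bound in Section \ref{sec:scheme}. For the solution $v$ just constructed, put
$$\omega(t,\sigma)=\sup_{0\le s\le\sigma}\|v_t(t+s,\cdot)-v_t(t,\cdot)\|_\infty.$$

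\begin{lemma}\label{lem:compare}
Let $0\le t_1<t_2$ and suppose that $|v_t|\le L$ for $t>t_1$. Let $\tilde v$ be a bounded Borel function on $[t_1,t_2]\times\Om$ that is uniformly Lipschitz in $t$, and put $d=\tilde v-v$. Assume that, for some $K,\eps\ge0$,
\begin{enumerate}
\item[(i)] $|d(t,x)-d(t,x')|\le K|x-x'|+\eps$;
\item[(ii)] for a.e. $t$ there are random points $\tilde X$ and $X$, with laws $e^{\tilde v_t}\mu$ and $e^{v_t}\mu$, such that $d(t,\tilde X)\le d(t,X)+\eps$ almost surely.
\end{enumerate}
Then for $0<\sigma\le\frac12$, with $C=C(K,L,N,\Lambda,\Om)$,
$$\sup d(t_2,\cdot)\le\sup d(t_1,\cdot)+\eps+C\sigma\log\frac1\sigma+\int_{t_1}^{t_2}\Big(3\omega(t,\sigma)+\frac\eps\sigma\Big)dt.$$
The same statement holds for $v^*$, with $\nu$ in place of $\mu$.
\end{lemma}

\begin{proof}
Let $a(t,x)=(v(t+\sigma,x)-v(t,x))/\sigma$. Then $|a|\le L$, $|a-v_t|\le\omega$ and $\sigma|a_t|\le\omega$. Put $Z(t)=\int e^{d/\sigma+a}d\mu$, and let $\langle\cdot\rangle$ denote the mean with respect to $e^{d/\sigma+a}d\mu/Z$. Jensen's inequality and (ii) give, for a.e. $t$,
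\begin{align*}
\sigma\frac{Z'}Z=\langle\tilde v_t-v_t+\sigma a_t\rangle\le2\omega+\langle\tilde v_t-a\rangle
&\le2\omega+\log\Big(\frac1Z\int e^{d/\sigma}e^{\tilde v_t}d\mu\Big)\\
&\le2\omega+\frac\eps\sigma+\log\Big(\frac1Z\int e^{d/\sigma}e^{v_t}d\mu\Big)\le3\omega+\frac\eps\sigma.
\end{align*}
Clearly $\sigma\log Z\le\sup d+L\sigma$. Each set $x+\sigma(\Om-x)$ has measure at least $\sigma^N/\Lambda$, so (i) gives $\sigma\log Z\ge\sup d-\eps-C\sigma\log(1/\sigma)$. Integrating from $t_1$ to $t_2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Only uniqueness remains. Let $\tilde v$ be any weak solution with initial value $u_0$. Let $Y$ have law $\nu$, and put $\tilde X=\nabla\tilde v^*(t,Y)$ and $X=\nabla v^*(t,Y)$. By \eqref{weak} and \eqref{dual}, these have the laws required in (ii). They maximize $x\cdot Y-\tilde v(t,x)$ and $x\cdot Y-v(t,x)$, respectively. Comparing each maximizer with the other and adding gives $d(t,\tilde X)\le d(t,X)$. So Lemma \ref{lem:compare} applies with $\eps=0$ and any $t_1>0$.

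Since $v_t$ is uniformly continuous for $t\ge t_1$, we may let $\sigma\to0$ and then $t_1\to0$. This gives $\tilde v\le v$. The same argument for the transforms gives $\tilde v^*\le v^*$, which means that $\tilde v\ge v$.
\end{proof}

\section{Error Analysis of an Explicit Scheme}\label{sec:scheme}

In this section $N=n$. Point values of measurable densities carry no information, so the scheme uses their integrals. Partition $\Om$ into finitely many Borel sets $P_i$, at least two, with masses $m_i=\mu(P_i)>0$ and diameters at most $\Delta x\le\frac14$. Choose points $x_i\in P_i$. As in semi-discrete transport \cite{KMT}, a grid function $U=(U_i)$ defines Laguerre cells and their masses:
$$\Lag_i(U)=\{y\in\Om^*:x_i\cdot y-U_i\ge x_j\cdot y-U_j\text{ for all }j\},\qquad G_i(U)=\nu(\Lag_i(U)).$$
With $t_k=k\Delta t$, the scheme is
\begin{equation}\label{LS}\tag{L-S}
U_i^{k+1}=U_i^k+\Delta t\,\log\frac{G_i(U^k)}{m_i},\qquad U_i^0=u_0(x_i).
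\end{equation}
At the interior nodes of a uniform grid in one dimension, this is the scheme of \cite{BKS} with $f$ and $g$ replaced by cell averages. The condition $G_i(U)>0$ for all $i$ is the discrete form of strict convexity.

\begin{theorem}\label{thm:scheme}
Let $u_0$ satisfy \eqref{gooddata}, and suppose that $L_0=\max_i|\log(G_i(U^0)/m_i)|$ is finite and that
\begin{equation}\label{CFL}
\Delta t\le\frac{e^{-L_0-1}\,\min_im_i\,\min_{i\ne j}|x_i-x_j|}{\|g\|_\infty\,\mathcal H^{n-1}(\partial\Om^*)}.
\end{equation}
Then $e^{-L_0}m_i\le G_i(U^k)\le e^{L_0}m_i$ for all $i$ and $k$, and
$$\sup_{k\ge0}\,\max_i|U_i^k-v(t_k,x_i)|\le C\Delta x^\kappa,$$
where $\kappa=\kappa(n,\Lambda,L)>0$ and $C=C(\Lambda,L,\Om,\Om^*)$.
\end{theorem}

Both assumptions on $u_0$ hold if $u_0\in C^2(\cO)$, $D^2u_0>0$ on $\cO$ and $\nabla u_0(\Om)=\Om^*$. On a uniform grid in one dimension, \eqref{CFL} then has the usual form $\Delta t\le c\,\Delta x^2$.

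\subsection{Preservation of Convexity}

Define $\Phi(U)_i=U_i+\Delta t\max\{\log(G_i(U)/m_i),-L_0-1\}$.

\begin{lemma}\label{lem:mono}
Under \eqref{CFL}, the map $\Phi$ is nonexpansive in the maximum norm. Moreover $U^k=\Phi^k(U^0)$ and $|\log(G_i(U^k)/m_i)|\le L_0$ for all $i$ and $k$.
\end{lemma}

\begin{proof}
The mass $G_i$ is nondecreasing in $U_j$ for $j\ne i$. Raising $U_i$ by $\eps$ moves each face of the polyhedron defining $\Lag_i$ inward by at most $\eps/\min_{j\ne i}|x_i-x_j|$. The part of the boundary of a convex set that lies in $\Om^*$ has area at most $\mathcal H^{n-1}(\partial\Om^*)$. By the coarea formula, $G_i$ therefore decreases by at most
$$\eps\,\|g\|_\infty\mathcal H^{n-1}(\partial\Om^*)\big/\min_{j\ne i}|x_i-x_j|.$$
The truncated logarithm has Lipschitz constant $e^{L_0+1}$, so \eqref{CFL} makes $\Phi$ order preserving. Since $\Phi$ commutes with adding constants, it is nonexpansive. Thus
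$$\|\Phi^{k+1}(U^0)-\Phi^k(U^0)\|_\infty\le\|\Phi(U^0)-U^0\|_\infty=L_0\Delta t,$$
and the truncation is never active.
\end{proof}

\subsection{Calculation of the Error}

\begin{lemma}\label{lem:finite}
Under the assumptions of Theorem \ref{thm:scheme}, $\max_i|U_i^k-v(t_k,x_i)|\le C(1+t_k)\Delta x^{\alpha/2}$ for some $\alpha=\alpha(n,\Lambda,L)\in(0,1)$.
\end{lemma}

\begin{proof}
Let $U(t)$ solve $U'=(\Phi(U)-U)/\Delta t$ with $U(0)=U^0$. For any nonexpansive map of a Banach space one has \cite[Chapter I]{Brezis}
$$\|U'(t)\|\le\|U'(0)\|,\qquad\|U(t_k)-\Phi^k(U^0)\|\le\sqrt k\,\|\Phi(U^0)-U^0\|.$$
By the first inequality, $U_i'=\log(G_i(U)/m_i)$ for all $t$. By the second and \eqref{CFL},
$$\|U(t_k)-U^k\|_\infty\le L_0\sqrt{t_k\Delta t}\le C\sqrt{t_k\Delta x},$$
since $L_0^2e^{-L_0}\le1$ and $m_i\le C\Delta x$. It remains to compare $U(t)$ with $v$.

Corollary \ref{cor:holder} and Lemma \ref{lem:vt} pass to the limit in Section \ref{sec:construct}. As $|v_t|\le L$ for all $t>0$, they give $\omega(t,\sigma)\le C(\sigma/t)^\alpha e^{-\lambda t/2}$, and so $\int_0^\infty\omega\,dt\le C\sigma^\alpha$. The same holds for $v^*$. We apply Lemma \ref{lem:compare} twice, with $t_1=0$, $\eps=C\Delta x$ and $\sigma=\Delta x^{1/2}$.

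\emph{Upper bound.} Let $\tilde v(t,x)=U_i(t)$ for $x\in P_i$. All cells are nonempty, so $|U_i-U_j|\le C|x_i-x_j|$ and (i) holds. Draw $Y$ from $\nu$ and put $X=\nabla v^*(t,Y)$. If $Y\in\Lag_i(U(t))$, draw $\tilde X$ from $\mu|_{P_i}/m_i$. Then $\tilde X$ has law $e^{\tilde v_t}\mu$. If $X\in P_j$, we have
$$x_i\cdot Y-U_i\ge x_j\cdot Y-U_j,\qquad X\cdot Y-v(t,X)\ge\tilde X\cdot Y-v(t,\tilde X),$$
and adding these gives (ii). Since $d(0,\cdot)\le C\Delta x$, we get $U_i(t)\le v(t,x_i)+C(1+t)\Delta x^{\alpha/2}$.

\emph{Lower bound.} Let $\psi(t,y)=\max_i(x_i\cdot y-U_i(t))$ and $d=\psi-v^*$. Then $d$ is Lipschitz and $d(0,\cdot)\le0$. On $\Lag_i(U(t))$ we have $e^{\psi_t}=m_i/G_i$ a.e. Draw $X$ from $\mu$ and put $Y=\nabla v(t,X)$. If $X\in P_i$, draw $\tilde Y$ from $\nu|_{\Lag_i}/G_i$. Then $\tilde Y$ and $Y$ have laws $e^{\psi_t}\nu$ and $e^{v_t^*}\nu$, and
$$d(t,\tilde Y)\le(x_i-X)\cdot\tilde Y+v(t,X)-U_i,\qquad d(t,Y)\ge(x_i-X)\cdot Y+v(t,X)-U_i.$$
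So (ii) holds, and $\psi\le v^*+C(1+t)\Delta x^{\alpha/2}$. Since $U_i\ge x_i\cdot y-\psi(t,y)$ for all $y$, this gives $U_i(t)\ge v(t,x_i)-C(1+t)\Delta x^{\alpha/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scheme}]
The first claim is in Lemma \ref{lem:mono}. For the second, write the Brenier potential from $\nu$ to $\sum m_i\delta_{x_i}$ as $\psi=\max_i(x_i\cdot y-U_i^\infty)$. Then $G_i(U^\infty)=m_i$, so $\Phi(U^\infty)=U^\infty$.

We use the stability theorem of \cite{DM}. For a source density bounded above and below on a bounded convex set, and two targets in a fixed compact set, the $L^2$ distance between the optimal maps is at most $C$ times the $\frac16$-th power of the $1$-Wasserstein distance between the targets. Thus $\|\nabla\psi-\nabla u^*\|_{L^2}\le C\Delta x^{1/6}$. Both gradients are bounded, so Morrey's inequality gives $\|\psi-u^*\|_\infty\le C\Delta x^{1/(3n+3)}$ after a constant is added to $U^\infty$. Since $U_i^\infty=\psi^*(x_i)$, the same bound holds for $|U_i^\infty-u(x_i)|$.

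Let $k_0$ be the first index with $t_{k_0}\ge\lambda^{-1}\log(1/\Delta x)$. Lemma \ref{lem:finite} covers $k\le k_0$. For $k\ge k_0$, Theorem \ref{thm:main} gives $\|v(t_k,\cdot)-u\|_\infty\le C\Delta x$, and nonexpansiveness gives
$$\|U^k-U^\infty\|_\infty\le\|U^{k_0}-U^\infty\|_\infty\le C\Delta x^{\alpha/2}\log\frac1{\Delta x}+C\Delta x^{1/(3n+3)}.$$
The theorem follows with $\kappa=\min\{\alpha/3,1/(3n+3)\}$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Piecewise Continuous Densities}

Let $n=N=1$ and let $f,g$ be piecewise continuous. By \eqref{weak},
$$v_{xx}=e^{v_t}\,\frac{f(x)}{g(v_x)},$$
and Theorem \ref{thm:main} says that the first factor is H\"older continuous. So $v_{xx}$ can jump only at the fixed jumps of $f$ and at the moving points where $v_x$ crosses a jump of $g$. This is the pattern seen in the computations of \cite{BKS}. The stopping criterion used there measures the difference of two distribution functions. For the flow this difference is $\int_{\inf\Om}^x(1-e^{v_t})f$, which is $O(e^{-\lambda t})$.

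\subsection{Densities That Approach Zero}

Let $f(x)=\frac12+bx$ and $g=\frac12$ on $(-1,1)$. The computations of \cite{BKS} become very slow as $b\to\frac12$. However, \eqref{H} holds with $N=2$ and $\Lambda=1$ for all $|b|\le\frac12$, so the estimates of Theorem \ref{thm:main} are uniform in $b$. The slowdown comes from the restriction on the time step, and the flow itself does not slow down.

\subsection{H\"older Densities}

Let $f,g$ be positive and H\"older continuous on the closures of convex $C^{1,1}$ domains. By Theorem \ref{thm:main}, $v(t,\cdot)$ solves a Monge--Amp\`ere equation with the positive H\"older right side $e^{v_t}f/g(\nabla v)$ and the boundary condition of \eqref{OT}. Chen, Liu and Wang \cite{CLW} proved a $C^{2,\alpha}(\cO)$ estimate for such solutions. Hence, from any initial potential, \eqref{POT} holds pointwise for $t>0$. By interpolation, $D^2v(t,\cdot)\to D^2u$ uniformly and exponentially.

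\subsection{A Singular Initial Potential}

Let $\mu=\nu$ be uniform on $(-1,1)^n$ and let $u_0(x)=\sum|x_i|$. By Theorem \ref{thm:main}(a), $\eps:=\|v(t,\cdot)-u_0\|_\infty\le Ct\log(1/t)$ for small $t$. If $y=\nabla v(t,x)\in[-\frac12,\frac12]^n$, then $v(t,x)-x\cdot y\le v(t,0)$, which forces $\sum|x_i|\le4\eps$. So \eqref{weak} gives $2^{-n}\le C\eps^n\max e^{v_t}$, that is,
$$\max_xv_t(t,x)\ge n\log\frac1t-n\log\log\frac1t-C.$$
Thus the coefficient in (a) is optimal when $N=n$.

\section*{Conclusion and Outlook}

The parabolic optimal transport flow is $C^{1,\alpha}$ in space and time under the same hypotheses that give Caffarelli's global theorem for the stationary problem. This explains the convergence observed in \cite{BKS} for discontinuous densities at the level of the equation. For the averaged scheme \eqref{LS}, it also leads to preservation of convexity and an error bound for all time, in every dimension.

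Several questions remain. We have not analyzed the original scheme of \cite{BKS}, which samples a discontinuous $g$ pointwise, and we do not expect the exponent $\kappa$ to be optimal. For singular initial data our H\"older exponent deteriorates as $\tau\to0$, and we do not know whether the Harnack constant can be chosen independently of $L$. Finally, we have treated only the quadratic cost. It would be natural to extend the results to the Ma--Trudinger--Wang costs of \cite{Kitagawa}.

\appendix
\section{Section Estimates}

Here we prove Lemma \ref{lem:geom}. Its conclusions belong to the boundary theory of Caffarelli \cite{Caf92}, which Jhaveri and Savin \cite{JS} extended to degenerate densities. Part (i) is a known form of the engulfing property of sections \cite{FM}. We give a direct proof because we need $M$ to be independent of the shape of the domains. The equation is used only through
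$$e^{-L}\mu(E)\le\nu(T(E))\le e^L\mu(E).$$

\subsection{Bounds on Slabs}

Let $K\subset\cOs$ be convex, let $\ell$ be affine, and let $y_1\in K$ satisfy $\ell(y_1)=R>0$. We claim that, for $s>0$,
\begin{equation}\label{slab}
\nu(\Sigma)\le C\frac sR\,\nu(K),\qquad\text{where }\Sigma=K\cap\{|\ell|\le s\}.
\end{equation}
The set $y_1+\theta(\Sigma-y_1)$ lies in $K$, and $|\ell-(1-\theta)R|\le s$ on it. For $\theta=1-3js/R$ with integers $0\le j\le R/(6s)$, these sets are disjoint. By \eqref{homothety} each has measure at least $2^{-N}\Lambda^{-1}\nu(\Sigma)$. This proves \eqref{slab}. The same bound holds for $\mu$.

\subsection{Proof of Part (i)}

Let $x_0\ne x_1$, and put $y_i=Tx_i$, $h=\Gamma(x_1,y_0)$ and $\delta=\delta(x_0,x_1)$. Consider the convex bodies
$$K=\{x\in\cO:\Gamma(x,y_0)\le h\}\ni x_0,x_1,\qquad K^*=\{y\in\cOs:\Gamma(x_1,y)\le h\}\ni y_0,y_1.$$
Let $b$ be the centroid of $K$, let $K'=b+\frac12(K-b)$, and let $a=2(n+1)$. Since $K-K\subset(n+1)(K-b)$, we have $x\pm\xi/a\in K$ whenever $x\in K'$ and $\xi\in K-K$. The function $\Gamma(\cdot,y_0)$ is convex, has gradient $Tx-y_0$, and takes values in $[0,h]$ on $K$. Therefore
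$$|(Tx-y_0)\cdot\xi|\le ah\qquad\text{for }x\in K',\ \xi\in K-K.$$
Taking $\xi=x-x_1$ and using \eqref{fourpoint} gives $\Gamma(x_1,Tx)\le(a+1)h$. Taking $\xi=x_1-x_0$ as well, we find
$$T(K')\subset\{y:\Gamma(x_1,y)\le(a+1)h\}\cap\{y:|(y-y_0)\cdot(x_1-x_0)|\le ah\}.$$
The first set on the right contains $y_1$, and it has measure at most $C\nu(K^*)$ by \eqref{doubling} for $\nu$. The affine function in the second set equals $\delta$ at $y_1$. So \eqref{homothety} and \eqref{slab} give
$$\mu(K)\le C\mu(K')\le C\nu(T(K'))\le C\frac h\delta\,\nu(K^*).$$
Exchanging $(v,\mu,x_0,x_1)$ with $(v^*,\nu,y_1,y_0)$ swaps $K$ and $K^*$ and leaves $h$ and $\delta$ unchanged. Thus also $\nu(K^*)\le C(h/\delta)\mu(K)$. Multiplying the two inequalities gives $\delta\le Ch$, which is (i).

\subsection{Proof of Parts (ii)--(iv)}

For (ii), put $y_s=Tx+s(y-Tx)$, $x_s=T^{-1}y_s$ and $\varphi(s)=\Gamma(x,y_s)$. By (i),
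$$s\varphi'(s)=\delta(x,x_s)=\varphi(s)+\Gamma(x_s,Tx)\ge\varphi(s)+\beta\,\delta(x,x_s)\ge(1+\beta)\varphi(s).$$
Integrating gives (ii). By symmetry we also have
\begin{equation}\label{decayx}
\Gamma(x+s(x'-x),Tx)\le s^{1+\beta}\Gamma(x',Tx)\le s^{1+\beta}W.
\end{equation}

For (iii), let $x,x'\in S(h)$ have midpoint $m$. Then
$$\Gamma(x,Tm)+\Gamma(x',Tm)=\gamma(x)+\gamma(x')-2\gamma(m)\le2h.$$
By (i), $\delta(x,x')=2\delta(x,m)+2\delta(x',m)\le4Mh$. Hence $\Gamma\le4Mh$ on $S(h)\times T(S(h))$, and \eqref{fourpoint} gives (iii).

For (iv), let $B_\rho(b)\subset\Om$ and $s=|x-x'|/\rho$. If $s>1$, the claim follows from $2\rho|Tx-Tx'|\le W$. If $s\le1$, put $h=s^{1+\beta}W$. By \eqref{decayx}, the section $\{\Gamma(\cdot,Tx)\le h\}$ contains $x$ and the closed ball of radius $s\rho$ about $(1-s)x+sb$. The same is true with $x'$ in place of $x$. Both sections therefore contain $p=(1-s)x+sb$. Applying (iii) to each of them gives
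$$2s\rho\,|Tx-Tp|\le8Mh,\qquad2s\rho\,|Tx'-Tp|\le8Mh.$$
So $|Tx-Tx'|\le8MWs^\beta/\rho$, which is (iv). \qed

\end{document}
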